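# OPTIMAL FLOWS IN NETWORKS WITH A MOVABLE SOURCE

Claude

*Autonomous unpublished manuscript*

One terminal of a network is made the source, and the others share its flow in the lexicographically optimal way. The matrices of shares obtained by varying the source are characterized for directed networks with auxiliary nodes. In an undirected network the shares are monotone along a tree, and the lexicographically best source maximizes the smallest share in every majority of the terminals at once. For polynomially bounded integer capacities, this tree and this source are found in almost linear time.

## 1. Introduction

Megiddo [11] showed how to divide a maximal flow fairly among several sinks, by maximizing lexicographically the sorted vector of the amounts they receive. His sources are given in advance. Gomory and Hu [7], whose condensed networks he uses, let the two ends of an ordinary maximal flow vary, and found that in an undirected network all the resulting values are governed by one tree. The corresponding question for fair flows seems not to have been asked. Suppose that $k$ towns are to build one plant, in one of the towns, and to divide its output by Megiddo's rule. How do the shares depend on the site, and can the towns agree on one?

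Let $g_{st}$ be the share of $t$ when $s$ is the source. For directed networks, with auxiliary nodes allowed, we prove that the shares obey exactly one law, $g_{su}\ge\min(g_{st},g_{tu})$ (Theorem 3.3). This law permits every site to be outvoted by another. Undirected networks behave much better.

(a) There is a tree on the terminals such that moving the source along it towards $t$ never decreases the share of $t$ (Theorem 4.3).

(b) A lexicographically best source maximizes the smallest share within *every* set of more than $k/2$ terminals. No majority strictly prefers another source to it (Theorem 4.5).

(c) With $m$ arcs and polynomially bounded integer capacities, the tree and the best source can be found in time $m^{1+o(1)}$ (Theorem 5.2). Yet, under the strong exponential time hypothesis, listing the shares that one terminal would get from the different sources takes time $m^{2-o(1)}$ (Theorem 6.3).

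Property (b) fails in the classical location model, where terminals want the facility to be near. There a site that no majority opposes need not exist, and even on a tree it can differ from the egalitarian site [9]. Property (a) is a weak form of single-peakedness on a tree [3].

The closest earlier work concerns graph clustering. In an undirected network whose nodes are all terminals, the level sets of the shares turn out to be the communities of Flake, Tarjan and Tsioutsiouliklis [4], who proved that the maximal ones form a hierarchy. Hamann, Hartmann and Wagner [8] compute the complete hierarchy by about two clusterings per level, and there may be $k-1$ levels. Under the assumptions of (c), our algorithm needs only $O(\log m)$ Gomory–Hu trees. It also replaces the $k$ parametric flow computations [6] required to try every source. The placement of several sources to meet prescribed demands [2] is a different problem.

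## 2. Definitions

A *network* $\mathcal N=(N,\mathcal A,c)$ has a finite set $N$ of nodes, a set $\mathcal A$ of $m$ arcs, and nonnegative capacities $c$. As in [11], it is assumed to be connected when directions are ignored. It is *undirected* if its arcs come in opposite pairs of equal positive capacity; such a pair is an *edge*. We write $c(X,Y)$ for the total capacity of the arcs from $X$ to $Y$, and $d(X)=c(X,N\setminus X)$.

A set $T\subset N$ of $k\ge2$ *terminals* is given, and the other nodes are *auxiliary*. Let $s\in T$ be the source and let the other terminals be the sinks. A flow respects the capacities, is conserved at auxiliary nodes, and delivers a nonnegative net amount to each sink. It is *sink-optimal* if the vector of these amounts, sorted increasingly, is lexicographically maximal. All sink-optimal flows deliver the same amounts [11].

**Definition 2.1.** The *share* $g_{st}$ is the amount delivered to $t$ by a sink-optimal flow from $s$. We put $g_{ss}=\infty$ and call $(g_{st})$ the *share matrix*. A source is *better* than another if its sorted row is lexicographically greater. It is *optimal* if no source is better.

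For $\lambda\ge0$ denote
$$B_s(\lambda)=\{t\in T: g_{st}>\lambda\}. \tag{2.1}$$
Thus $s$ is better than $z$ exactly when $|B_s(\lambda)|>|B_z(\lambda)|$ at the least $\lambda$ for which these numbers differ.

**Definition 2.2.** An *$(s,\lambda)$-cut* is a set that minimizes
$$F_\lambda(X)=d(X)+\lambda|X\cap T| \tag{2.2}$$
among the subsets of $N$ containing $s$.

Since $d$ is submodular, for $\nu\le\lambda$ we have
$$F_\lambda(X\cap Y)+F_\nu(X\cup Y)\le F_\lambda(X)+F_\nu(Y). \tag{2.3}$$
In particular there is a least $(s,\lambda)$-cut, denoted by $X_s(\lambda)$. In an undirected network $d(X\setminus Y)+d(Y\setminus X)\le d(X)+d(Y)$, so that for all $\lambda,\nu\ge0$
$$F_\lambda(X\setminus Y)+F_\nu(Y\setminus X)\le F_\lambda(X)+F_\nu(Y). \tag{2.4}$$

## 3. On the share matrix

The first two lemmas are known in substance; see [5, 6, 11] for the first and [4, 8] for the second. We prove them in the form needed here.

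**Lemma 3.1.** *Every $(s,\lambda)$-cut contains all terminals $t$ with $g_{st}>\lambda$ and none with $g_{st}<\lambda$. Moreover,*
$$X_s(\lambda)\cap T=B_s(\lambda),\qquad d(X_s(\lambda))=\sum_{t\in T\setminus B_s(\lambda)}g_{st}. \tag{3.1}$$

**Proof.** Fix a sink-optimal flow from $s$. It shows that for every $X$ containing $s$
$$F_\lambda(X)\ge\sum_{t\in T\setminus X}g_{st}+\lambda|X\cap T|\ge\sum_{t\in T}\min(g_{st},\lambda). \tag{3.2}$$
Let $Z$ be the set of nodes reachable from $B_s(\lambda)$ by augmenting paths. If $Z$ contained a terminal outside $B_s(\lambda)$, we could send it a little more flow, either from $s$ or at the expense of a richer sink. This would improve the sorted vector. Hence $Z\cap T=B_s(\lambda)$.

The arcs leaving $Z$ are saturated and those entering it are empty, so $Z$ gives equality throughout (3.2). Every $(s,\lambda)$-cut must then do the same. This proves the first assertion and, since $X_s(\lambda)\subset Z$, also (3.1). ∎

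**Lemma 3.2.** *Let $X=X_t(\lambda)$ and let $Y$ be any $(s,\nu)$-cut.*

(i) *If $t\in Y$ and $\nu\le\lambda$, then $X\subset Y$.*

(ii) *If the network is undirected, $t\notin Y$ and $s\notin X$, then $X\cap Y=\emptyset$.*

**Proof.** (i) We have $F_\nu(X\cup Y)\ge F_\nu(Y)$. By (2.3), $X\cap Y$ is a $(t,\lambda)$-cut, so it contains $X$.

(ii) We have $F_\nu(Y\setminus X)\ge F_\nu(Y)$. By (2.4), $X\setminus Y$ is a $(t,\lambda)$-cut, so it contains $X$. ∎

**Theorem 3.3.** *Nonnegative reals $g_{st}$ $(s,t\in T,\ s\ne t)$ are the shares of some directed network with terminal set $T$ if and only if, for all distinct $s,t,u$,*
$$g_{su}\ge\min(g_{st},g_{tu}). \tag{3.3}$$
*In that case $k(k-1)$ auxiliary nodes and $2k(k-1)$ arcs suffice.*

**Proof.** By the two lemmas, $t\in B_s(\lambda)$ implies $B_t(\lambda)\subset B_s(\lambda)$. A violation of (3.3) would contradict this for $\lambda=g_{su}$.

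Conversely, assume (3.3). For each terminal $t$ build a separate chain as follows. Number the other terminals $s_1,\dots,s_{k-1}$ so that $g_{s_jt}$ is nondecreasing in $j$. Take new nodes $x_1,\dots,x_{k-1}$, put $x_k=t$, and give the arcs $(s_j,x_j)$ and $(x_j,x_{j+1})$ capacity $g_{s_jt}$. We claim that for every nonempty $A\subset T$
$$\min\{d(X):X\cap T=A\}=\sum_{t\in T\setminus A}\max_{u\in A}g_{ut}. \tag{3.4}$$
The chains can be treated separately. If $t\in A$, put its whole chain in $X$, at no cost. Otherwise let $j$ be the last index with $s_j\in A$. Some arc of the path $s_j,x_j,\dots,x_k$ leaves $X$, which costs at least $g_{s_jt}$. Putting just $x_1,\dots,x_j$ in $X$ attains this cost. This proves (3.4).

Fix $s$ and $\lambda$, and let $B$ consist of $s$ and the terminals $t$ with $g_{st}>\lambda$. By (3.4), inequality (3.2) holds for the prescribed numbers, and it is strict unless $X\supset B$. For $u\in B$ and $t\notin B$ we have $g_{su}>g_{st}$, so (3.3) gives $g_{ut}\le g_{st}$. By (3.4) again, some $X$ with $X\cap T=B$ gives equality in (3.2). Therefore $X_s(\lambda)\cap T=B$ for every $\lambda$, and by Lemma 3.1 the shares are the prescribed ones. ∎

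Gomory and Hu [7] characterized the symmetric matrices of maximal flow values by the same inequality. Note that (3.3) holds trivially when two of its indices coincide.

**Remark 3.4.** Take terminals $s_0,s_1,s_2$ and three further groups $V_0,V_1,V_2$ of six terminals each, with indices modulo 3. Let $M>1$. Let $s_i$ give $M$ to each member of $V_{i+1}$ and $M^2$ to each member of $V_{i+2}$, and let all other shares be 1. This satisfies (3.3). Of the 21 terminals, at least twelve prefer $s_{i-1}$ to $s_i$, and at least eleven prefer $s_0$ to any source in the three groups. Thus in a directed network every source can be outvoted.

## 4. Optimal sources

From now on the network is undirected. All shares are then positive, because some flow delivers a positive amount to every sink. By Lemma 3.2, for fixed $\lambda$ any two of the sets $B_s(\lambda)$ are nested or disjoint.

**Definition 4.1.** A maximal set among the $B_s(\lambda)$, $s\in T$, is a *$\lambda$-cluster*, and any $s$ that yields it is a *head* of it at $\lambda$. A *leader* is a terminal that is a head at every $\lambda$.

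The $\lambda$-clusters partition $T$, and the partition becomes finer as $\lambda$ grows. So the clusters form a hierarchy, with $T$ at the top and the singletons at the bottom. For a cluster $D$ with $|D|\ge2$, let $\gamma(D)$ be the least $\lambda$ such that no $\lambda$-cluster contains $D$. The *children* of $D$ are the $\gamma(D)$-clusters inside it. A child is *leading* if it contains a terminal $s$ such that
$$g_{st}\ge\gamma(D)\qquad\text{for all }t\in D. \tag{4.1}$$

**Lemma 4.2.** *Let $D$ be a cluster with $|D|\ge2$.*

(i) *$D$ has a leading child.*

(ii) *If $z\in D$ and every cluster $C$ with $z\in C\subsetneq D$ is leading, then $z$ satisfies (4.1).*

(iii) *A terminal is a leader if and only if all clusters other than $T$ that contain it are leading.*

**Proof.** For $\lambda$ just below $\gamma(D)$, the set $D$ is a $\lambda$-cluster and its heads satisfy (4.1). This gives (i) and the necessity in (iii).

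We prove (ii) by induction on $|D|$. Let $C$ be the child containing $z$, and let $s\in C$ satisfy (4.1). Either $z=s$, or by induction $g_{zs}\ge\gamma(C)>\gamma(D)$. Now apply (3.3).

Finally, if $D$ is a $\lambda$-cluster then $\lambda<\gamma(D)$. So a terminal $z\in D$ satisfying (4.1) has $B_z(\lambda)=D$, and (ii) gives the sufficiency in (iii). ∎

Choose a leading child of each cluster that is not a singleton. Put $r(\{t\})=t$, and let $r(D)=r(C)$ for the chosen child $C$ of $D$. For every other child $C'$ draw an arc of weight $\gamma(D)$ from $r(D)$ to $r(C')$. The result is a tree on $T$, directed away from $r(T)$, which we call a *share tree*.

**Theorem 4.3.** *A share tree of an undirected network has the following properties.*

(i) *If $u$ lies on the tree path between $s$ and $t$, then $g_{ut}\ge g_{st}$.*

(ii) *For every $A\subset T$ with $|A|\ge2$, the number $\max_{s\in T}\min_{t\in A}g_{st}$ equals the least weight in the subtree spanned by $A$. The maximum is attained at the node of that subtree nearest the root.*

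**Proof.** By Lemma 4.2(ii), the weight of an arc $(x,y)$ is at most $g_{xy}$. Hence, by (3.3), the first node of a directed path gives its last node at least the smallest weight on the path. Also, the arcs of weight greater than $\lambda$ are those drawn for clusters contained in $\lambda$-clusters. The components of these arcs are therefore exactly the $\lambda$-clusters.

(i) Let $0\le\lambda<g_{st}$. Then $s$ and $t$ lie in one $\lambda$-cluster, so all weights on the path between them exceed $\lambda$. Part of this path is a directed path, possibly empty, from $u$ to $t$ or from $u$ to $s$. In the first case $g_{ut}>\lambda$. In the second, $g_{ut}\ge\min(g_{us},g_{st})>\lambda$.

(ii) Let $\gamma$ be the least weight in the subtree. Its top node gives each member of $A$ at least $\gamma$. If some source gave each of them more, then $A$ would lie in one $\gamma$-cluster, and all weights in the subtree would exceed $\gamma$. ∎

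**Lemma 4.4.** *An optimal source is a leader.*

**Proof.** Suppose $B_z(\lambda)\subsetneq B_s(\lambda)$. Then $g_{sz}>\lambda$, so $B_z(\nu)\subset B_s(\nu)$ for all $\nu\le\lambda$. Hence $s$ is better than $z$. ∎

**Theorem 4.5.** *Let $z$ be an optimal source of an undirected network, and let $s$ be any terminal.*

(i) *For every $A\subset T$ with $|A|>k/2$,*
$$\min_{t\in A}g_{zt}\ge\min_{t\in A}g_{st}. \tag{4.2}$$

(ii) *For every $j\le\lceil k/2\rceil$, the $j$-th smallest share given by $z$ is at least the $j$-th smallest share given by $s$.*

(iii) *At most $k/2$ terminals $t$ have $g_{st}>g_{zt}$.*

**Proof.** Assume $s\ne z$, and put $\mu=g_{zs}$ and $Y=B_s(\mu)$. By (3.3),
$$g_{zt}\ge\mu\quad(t\in Y),\qquad g_{zt}\ge g_{st}\quad(t\in T\setminus Y). \tag{4.3}$$
We claim that $|Y|\le k/2$. Suppose not. By Lemma 4.4, $B_z(\mu)$ is a $\mu$-cluster. It does not contain $s$, so it is disjoint from $Y$, and
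$$|B_z(\mu)|<k/2<|B_s(\mu)|. \tag{4.4}$$
Let $0\le\nu<\mu$ and $X=X_s(\nu)$. Then $X\supset Y$, and (3.1) gives
$$c(N\setminus X,X)=d(X)\le\nu(k-|Y|)<\mu|Y|. \tag{4.5}$$
If $z$ were outside $X$, then by (4.3) its sink-optimal flow would carry at least $\mu|Y|$ into $X$, which (4.5) forbids. So $z\in B_s(\nu)$, and hence $B_z(\nu)\subset B_s(\nu)$, for every $\nu<\mu$. Together with (4.4), this makes $s$ better than $z$. The contradiction proves the claim.

Part (iii) now follows from (4.3). A set $A$ as in (i) has a member outside $Y$, so the right side of (4.2) is at most $\mu$, and (4.3) gives (4.2). Finally, the $j$-th smallest entry in the row of $s$ is the maximum of $\min_{t\in A}g_{st}$ over the sets $A$ of size $k-j+1$. So (i) implies (ii). ∎

**Remark 4.6.** The fraction one half is best possible. Join two complete graphs, each with $k/2\ge2$ terminals and unit capacities, by one edge of capacity $\eta<1/2$. A source gives at most $\eta$ to each terminal of the other half. It gives at least $1-\eta$ to each terminal of its own half, since for $\lambda<1-\eta$ adding the missing part of that half to a cut decreases $F_\lambda$. So (iii) can hold with equality, and (i) fails for sets of size $k/2$.

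## 5. Computation of an optimal source

In this section the capacities are integers with sum $\Gamma$. If a value $\gamma$ occurs $j$ times in a row of the share matrix, then (3.1), applied at $\gamma$ and just below it, shows that $j\gamma$ is an integer. Thus the finite shares lie in $[1/k,\Gamma]$ and have denominators less than $k$.

A *Gomory–Hu tree* of an undirected graph is a weighted tree on its nodes with the following property. Deleting any lightest edge of the path between two nodes gives a minimum cut between them. For $m$ edges and polynomially bounded integer capacities, such a tree can be computed deterministically in time $m^{1+o(1)}$ [1, Theorem 1.1].

We bisect the range of $\lambda$ and condense the network on both sides, as is done for a single source in [13]. The point is that, although the sets $X_s(\lambda)$ may cross for different $s$ and $\lambda$, we need to follow them only for heads.

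Choose $p$ with $k^2\le2^p<2k^2$, and call the positive odd multiples of $2^{-p-1}$ *grid points*. No grid point is a share. Between consecutive grid points there is at most one fraction with denominator less than $k$.

A *model* is an undirected graph with integer capacities on a set $V\cup\{\omega\}$, together with nonnegative integer weights $w$ on $V$ of sum at most $k$. Its terminals are the nodes of positive weight. For $X\subset V$ put $F_\lambda(X)=d(X)+\lambda w(X)$, where edges to $\omega$ count in $d$. Define $(s,\lambda)$-cuts as before, among the subsets of $V$. Inequalities (2.3) and (2.4), and therefore Lemma 3.2, hold in every model.

A *task* consists of

- grid points $a<b$;
- an $a$-cluster $D$ of $\mathcal N$, which need not be stored;
- a set $U$ consisting of one head at $b$ of each $b$-cluster in $D$;
- a model with terminal set $U$ in which, for all $s\in U$ and $a\le\lambda\le b$, the terminals of the least $(s,\lambda)$-cut are $B_s(\lambda)\cap U$.

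**Lemma 5.1.** *Let a task and a grid point $\lambda\in[a,b]$ be given. One Gomory–Hu tree and linear additional work yield the intersections of $U$ with the $\lambda$-clusters in $D$, and the members of $U$ that are heads at $\lambda$. If $a<\lambda<b$, they also yield a task for $D$ on $[a,\lambda]$, and a task on $[\lambda,b]$ for each $\lambda$-cluster in $D$.*

**Proof.** Let $s,s'\in U$ be distinct. Since $s\notin B_{s'}(b)$, Lemma 3.2 shows that $B_{s'}(b)$ is contained in $B_s(\lambda)$ or disjoint from it. So $B_s(\lambda)$ is a union of $b$-clusters and is determined by its intersection with $U$. Moreover, if $t\in D$ is a head at $\lambda$, then so is the member of $U$ in its $b$-cluster, by (3.3). Thus the maximal sets among the $B_s(\lambda)\cap U$, $s\in U$, identify the $\lambda$-clusters in $D$ and their heads in $U$.

In the model, add an edge of capacity $\lambda w(x)$ from each terminal $x$ to $\omega$. Compute a Gomory–Hu tree and root it at $\omega$. For each $s\in U$, the subtree $Z_s$ below a lightest edge on the path from $s$ to $\omega$ is an $(s,\lambda)$-cut. If $X$ is the least such cut, then $\lambda w(Z_s\setminus X)=d(X)-d(Z_s)$ is an integer. The denominator of $\lambda$ exceeds $k$, so $w(Z_s\setminus X)=0$. Hence $Z_s\cap U=B_s(\lambda)\cap U$.

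The maximal subtrees among the $Z_s$ are disjoint, and there is one for each $\lambda$-cluster in $D$. Write them as $Z_z$, $z\in R$, with one head $z$ for each. A terminal $s$ is a head exactly when $Z_s$ has as many terminals as the maximal subtree containing it. This proves the first assertion.

The new models are obtained from the given one, without the added edges. For the task of the cluster of $z\in R$ on $[\lambda,b]$, merge all nodes outside $Z_z$ into $\omega$. By Lemma 3.2(i), this preserves the least $(s,\nu)$-cut for $s\in Z_z\cap U$ and $\nu\ge\lambda$.

For the task on $[a,\lambda]$, condense each $Z_z$, $z\in R$, into one node named $z$, of weight $w(Z_z)$. To check this model, let $z\in R$ and $a\le\nu\le\lambda$, and let $X$ be the least $(z,\nu)$-cut before condensation. If $y\in R\setminus X$, then $X\cap Z_y=\emptyset$ by Lemma 3.2(ii). If $y\in R\cap X$, then (2.3) shows that adding $Z_y$ to any $(z,\nu)$-cut gives another one. Hence
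$$X'=X\cup\bigcup_{y\in R\cap X}Z_y$$
is a $(z,\nu)$-cut that splits none of the condensed sets. The least cut of the condensed model therefore lies between $X$ and $X'$. Its terminals are $R\cap X=R\cap B_z(\nu)$, as required. ∎

**Theorem 5.2.** *For an undirected network with integer capacities of sum $\Gamma$, the hierarchy of clusters, a share tree and all optimal sources can be found with $O(\log k\Gamma)$ Gomory–Hu trees of graphs with $O(m)$ edges, and $O(m\log k\Gamma)$ further arithmetic operations. If $\Gamma$ is polynomially bounded in $m$, this takes deterministic time $m^{1+o(1)}$.*

**Proof.** Start with $a=2^{-p-1}$, with $b$ the first grid point above $\Gamma$, and with $D=U=T$. The model is $\mathcal N$, with unit weights on $T$ and an isolated node $\omega$. Apply Lemma 5.1 recursively at middle grid points, discarding tasks with $|U|=1$. The depth is $O(\log k\Gamma)$. For each interval $[a,b]$ of the bisection there is exactly one task for each $a$-cluster that is not a $b$-cluster.

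When a task is divided, each auxiliary node passes to at most one new model. Each edge not incident with $\omega$ remains such an edge in at most one new model. Parallel edges to $\omega$ are merged. The sum of the numbers $|U|-1$ does not increase, so the tasks at one depth have at most $2k$ terminals in all. Their models thus have total size $O(m)$.

One Gomory–Hu tree serves all the tasks at one depth: identify their nodes $\omega$, and intersect each resulting cut with its own model. After multiplication by $2^{p+1}$, all capacities are integers of size $O(k^3\Gamma)$.

Suppose now that $a$ and $b$ are consecutive. Then $\gamma(D)$ is the unique fraction in $(a,b)$ with denominator less than $k$, and it is found by continued fractions. The set $U$ contains one head of each child of $D$. By (3.3), a child is leading exactly when this head satisfies (4.1), that is, when it is a head at $a$. Lemma 5.1 decides this. Processing these final tasks in decreasing order of $\gamma(D)$, and merging the clusters that contain the members of $U$, we obtain the hierarchy with its leading children. A share tree follows.

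It remains to choose among the leaders (Lemma 4.4). For a leader $z$, the number $|B_z(\lambda)|$ is the size of the $\lambda$-cluster containing $z$. Start with the family $\{T\}$ and go through the values $\gamma(D)$ in increasing order. At each value, replace the members that split there by their leading children, and keep only the largest members of the resulting family.

By Lemma 4.2, every member contains a leader, and no leader is lost in the replacement. By induction, the leaders retained are exactly those whose functions $|B_z(\cdot)|$ are best up to the current value. So the final singletons are the optimal sources. With a priority queue this takes $O(k\log k)$ operations. The time bound now follows from [1]. ∎

## 6. On the cost of the individual shares

A share tree orders the shares but, unlike a Gomory–Hu tree, it does not give all their values. We show that the values can be approximated cheaply, and that exact values are expensive. An *$\varepsilon$-estimate* of $g$ is a number $\hat g$ with $\hat g\le g\le(1+\varepsilon)\hat g$.

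**Theorem 6.1.** *Let an undirected network have polynomially bounded integer capacities, and let $1/m\le\varepsilon\le1$. In time $m^{1+o(1)}/\varepsilon$ one can build a table of $O(k\varepsilon^{-1}\log m)$ words that gives an $\varepsilon$-estimate of any share in time $O(\log m)$.*

**Proof.** Put $J=\lceil1/\varepsilon\rceil$. Use the thresholds $2^i(1+j/J)$, $0\le j<J$, from below $1/k$ to above $\Gamma$. There are $O(\varepsilon^{-1}\log m)$ of them, and consecutive ones have ratio at most $1+\varepsilon$.

For each threshold $\lambda$, one rooted Gomory–Hu tree gives $(s,\lambda)$-cuts $Z_s$ for all $s$, as in Lemma 5.1. Store the sets $Z_s\cap T$ as intervals in a depth-first order of the terminals. By Lemma 3.1, $t\in Z_s$ when $\lambda<g_{st}$, and $t\notin Z_s$ when $\lambda>g_{st}$. Binary search finds the largest threshold with $t\in Z_s$, and this is an $\varepsilon$-estimate. ∎

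The lower bounds come from making the position of the source select one of many directed cut problems. For a vector $b$ we write $b(Y)=\sum_{y\in Y}b(y)$.

**Lemma 6.2.** *Let $(V,\mathcal A',c')$ be a directed graph with nonnegative integer capacities, let $W\subset V$, let $L$ be a positive integer, and let $b_1\le\dots\le b_q$ be integer vectors on $V$. Suppose that $b_1$ and $b_q$ differ at $\Delta$ nodes, including one in each component. Put*
$$E=c'(V,V)+\sum_{y\in V}\max(|b_1(y)|,|b_q(y)|).$$
*Then one can construct an undirected network containing $V$, whose terminals are $W$, $s_1,\dots,s_q$ and $O(q+E/L)$ others, such that for $L\le\lambda\le2L$ the set $X_{s_i}(\lambda)\cap V$ is the least minimizer of*
$$c'(Y,V\setminus Y)+\lambda|Y\cap W|-b_i(Y),\qquad Y\subset V. \tag{6.1}$$
*It has $O(|V|+|\mathcal A'|+q\Delta+E/L)$ edges, whose capacities are multiples of $1/4$ of size $O(E+Lq)$.*

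**Proof.** Replace each arc by an edge of half its capacity, and let $d'$ be the resulting cut function on $V$. Then (compare [12])
$$c'(Y,V\setminus Y)=d'(Y)+e(Y),\qquad e(y)=\tfrac12\big(c'(\{y\},V)-c'(V,\{y\})\big).$$
Put $\beta_i=b_i-e$. Add the nodes $s_1,\dots,s_q$ and an auxiliary node $s_{q+1}$. For $2\le j\le q$, join $y\in V$ to $s_j$ with capacity $(\beta_j(y)-\beta_{j-1}(y))/2$. Let $\sigma(y)=(\beta_1(y)+\beta_q(y))/2$. Join $y$, with capacity $|\sigma(y)|$, to $s_1$ if $\sigma(y)>0$ and to $s_{q+1}$ otherwise. Edges of capacity zero are omitted.

The new edges at $y$ have total capacity $\max(|\beta_1(y)|,|\beta_q(y)|)$, so all the new edges together have capacity at most $E$. With $P_i=\{s_1,\dots,s_i\}$ we have, for $i\le q$,
$$c(\{y\},P_i)-c(\{y\},P_{q+1}\setminus P_i)=\beta_i(y). \tag{6.2}$$
Put $K=2E+2Lq+L$. For $1\le j\le q$, join $s_j$ to $s_{j+1}$ with capacity $K+c(P_j,V)$. Finally, attach $\lceil2K/L\rceil$ new terminals to $s_{q+1}$ by edges of capacity $L$.

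Let $L\le\lambda\le2L$. Then $F_\lambda(P_i)\le K+2E+2Lq<2K$. A set costs at least $2K$ if it contains $s_{q+1}$, or if it cuts two edges of the path $s_1,\dots,s_{q+1}$. A set that avoids $s_{q+1}$ is improved by dropping the terminals attached to $s_{q+1}$ in the last step. So every $(s_i,\lambda)$-cut has the form $P_j\cup Y$ with $i\le j\le q$ and $Y\subset V$. For $j>i$,
$$F_\lambda(P_j\cup Y)-F_\lambda(P_i\cup Y)=2c(P_j\setminus P_i,V\setminus Y)+\lambda(j-i)>0.$$
Hence $j=i$. By (6.2), $F_\lambda(P_i\cup Y)-F_\lambda(P_i)=d'(Y)+\lambda|Y\cap W|-\beta_i(Y)$, which is (6.1). ∎

We use the following consequence of the strong exponential time hypothesis, due to Williams [14]. For every $\delta>0$ there is a constant $\kappa$ such that no $O(n^{2-\delta})$ algorithm decides, for two lists of $n$ zero-one vectors of dimension $\lceil\kappa\log n\rceil$, whether some vector of the first is orthogonal to some vector of the second. Lower bounds from the same hypothesis for ordinary maximal flows in *directed* networks are given in [10].

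**Theorem 6.3.** *Consider undirected networks with polynomially bounded integer capacities.*

(i) *For $0<\varepsilon\le1/10$ and $n\ge1/\varepsilon$, a table giving $\varepsilon$-estimates of all shares in networks with $O(n)$ terminals needs $\Omega(n/\varepsilon)$ bits in the worst case.*

(ii) *Under the strong exponential time hypothesis, for no $\delta>0$ can $(1/m)$-estimates of one column $(g_{st})_{s\ne t}$ be computed in time $O(m^{2-\delta})$.*

**Proof.** In both constructions we multiply the capacities by 4 at the end, which does not affect ratios of shares.

(i) Put $q=\lfloor1/(5\varepsilon)\rfloor$ and $L=4q$. Apply Lemma 6.2 with $V=W$, $|W|=n$, no arcs, and $b_i(t)=L+4i-2x_{it}$, where the $x_{it}\in\{0,1\}$ are arbitrary. Since $E\le2Ln$, there are $O(n)$ terminals. Since $L<b_i(t)\le2L$, (6.1) and (3.1) give $g_{s_it}=b_i(t)$. The two possible values of this share have ratio at least $1+1/(4q)>1+\varepsilon$. So the table determines all $qn$ bits $x_{it}$.

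(ii) Let the vectors be $a_1,\dots,a_n$ and $u_1,\dots,u_n$, of dimension $\rho$, where $n,\rho\ge3$. Put $q=n$, $L=2n$ and $\lambda_i=L+2i$. Let $V$ consist of a node $t$, nodes $y_1,\dots,y_n$, nodes $h_1,\dots,h_\rho$, and $n$ leaves for each $h_l$. Let $W$ consist of $t$ and the leaves.

There are arcs of capacity $2L$ from $h_l$ to its leaves. There are arcs of capacity 1 from $y_j$ to $t$ and to each $h_l$ with $u_j(l)=1$. Put $b_i=0$ on the leaves, and
$$b_i(y_j)=1,\qquad b_i(t)=\lambda_i-1,\qquad b_i(h_l)=n(\lambda_i-2a_i(l)). \tag{6.3}$$
These vectors are nondecreasing in $i$, and $E=O(Ln\rho)$. So Lemma 6.2 gives a network with $4n<m=O(n\rho)$.

Let $\lambda_i-1<\lambda<\lambda_i$, and minimize (6.1) first over the leaves and the nodes $y_j$. Including $h_l$ then costs $n(\lambda-\lambda_i+2a_i(l))$. Including $t$ costs $\lambda-\lambda_i+1$, which lies in $(0,1)$. The node $y_j$ contributes $-1$ if all its arcs end in $Y$, and 0 otherwise.

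If $a_i(l)=1$, the cost of $h_l$ exceeds $n$, so $h_l$ is in no minimizer. If $a_i(l)=0$, its cost is negative, so it is in every minimizer. Consequently $t$ is in the least minimizer exactly when some $u_j$ is orthogonal to $a_i$. In that case $g_{s_it}\ge\lambda_i$, and otherwise $g_{s_it}\le\lambda_i-1$. These bounds have ratio at least $1+1/(4n)>1+1/m$, so the estimates decide whether an orthogonal pair exists. For $\rho=O(\log n)$, an algorithm as in (ii) would do this in time $O(n^{2-\delta/2})$. ∎

Thus the factor $1/\varepsilon$ in Theorem 6.1 cannot be replaced by a smaller power of $1/\varepsilon$. This holds unconditionally for the size of the table, and under the strong exponential time hypothesis for the running time. We leave open the characterization of the share matrices of undirected networks.
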